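# Streaming LASSO logistic regression with online standardized data is nearly minimax for every bounded design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy is lost when a LASSO-constrained logistic regression is computed online. Suppose that the observations are i.i.d., that the logistic model holds, that the standardized variables are bounded by $b$, and that their $d$ coefficients lie in an $\ell_1$ ball of radius $B\ge1$. We define an averaged stochastic gradient process with online standardized data which makes one pass, uses $O(d)$ memory and $O(d)$ operations per observation, and has no step-size to tune. For every such distribution of the explanatory variables, its maximal quadratic prediction risk over the ball is at most $C\sqrt{\ln 2d}\,(\mathcal M_n+B^2b^2\ln(2d)/n)$. Here $C$ is universal and $\mathcal M_n$ is the minimax risk of estimators that store all $n$ observations and know this distribution. No sparsity or eigenvalue condition is imposed, and $d$ may exceed $n$. We also determine $\mathcal M_n$, to the same accuracy, from the correlation matrix alone.

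## 1 Introduction

A score built from a data stream must be updated without returning to past observations. For binary logistic regression, Lalloué, Monnez and Albuisson (2019) combine an averaged stochastic gradient process, online standardization, and projection on a convex set such as a LASSO ball. They prove almost sure convergence, and their experiments compare online processes with a fit on the complete dataset. Behind this comparison lies a general question: is an online process as accurate as the best method that keeps the data?

Why is a worst-case rate not an answer? Standardization removes the units of the variables but leaves their correlations, and the attainable risk depends strongly on these. It can be of order $n^{-1/2}$, $n^{-2/3}$ or $n^{-1}$ according to the *design*, that is, the distribution of the explanatory variables. A process with $O(d)$ memory cannot store the correlation matrix, so it is not clear that it can benefit from a favourable design.

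Known guarantees with linear memory are of three kinds. First, mirror descent on an $\ell_1$ ball has risk of order $Bb\sqrt{\ln d/n}$, a bound that ignores the correlations (Juditsky et al., 2005). Second, there are bounds of order $1/n$ that involve the dimension or curvature constants, for logistic and related losses (Bach and Moulines, 2013; Bach, 2014; Frostig et al., 2015; Chen et al., 2026) and for constrained least squares (Flammarion and Bach, 2017). Third, fast rates hold in high dimension for a sparse parameter, under restricted strong convexity or similar conditions (Agarwal et al., 2012; Steinhardt et al., 2014; Gaillard and Wintenberger, 2018; Juditsky et al., 2023).

The closest result on optimality for each design is due to Zhang (2013). It concerns Gaussian linear regression with a fixed design and an estimator that uses the whole design matrix.

We prove that a single online process is minimax over the $\ell_1$ ball for every bounded design, up to a factor $\sqrt{\ln 2d}$ and an additive term $B^2b^2(\ln 2d)^{3/2}/n$. The minimax risk is, to this accuracy, $k_n/n$, where $k_n$ is the largest number $k$ of variables whose correlation matrix has smallest eigenvalue at least $k^2/(B^2n)$. All constants are universal, although the curvature of the loss can be as small as $e^{-Bb}$. To our knowledge, this description of the minimax risk is new for logistic regression even without a limit on memory.

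The process is assembled from known parts. These are the gradient correction of Johnson and Zhang (2013), in the streaming form of Frostig et al. (2015), and exponentiated gradient (Kivinen and Warmuth, 1997) in dual averaging form (Xiao, 2010), with a scale-free step-size (Orabona and Pál, 2018). The main point of the analysis is that the noise of the responses enters through one linear term, which the constraint and the correlations control together. All other errors, including that of standardization, reduce to the additive term.

## 2 Study of a corrected stochastic gradient process

Let the observations be i.i.d. copies of $(R,S)\in\mathbb R^p\times\{0,1\}$. Let $\mu^j$ and $\sigma^j>0$ be the unknown mean and standard deviation of $R^j$. With $'$ denoting transposition, set

$$Z^j=\frac{R^j-\mu^j}{\sigma^j},\quad Z=(Z^1,\dots,Z^p,1)',\quad d=p+1,\quad \Lambda=\ln(2d),\quad \Sigma=E[ZZ'].$$

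Thus $\Sigma$ is the correlation matrix, completed by a diagonal entry 1 for the intercept. **Throughout, we assume that $\|Z\|_\infty\le b$ a.s.** The constraint $K$ is a nonempty closed convex subset of $K_B=\{x\in\mathbb R^d:\|x\|_1\le B\}$, with $B\ge1$. The letters $C,c$ denote positive universal constants that may change from line to line.

Let $\pi(R)=P(S=1\mid R)$ and $h(u)=1/(1+e^{-u})$. A *score* is a function $f$ from $\mathbb R^p$ to $[0,1]$. Its quadratic risk and its excess logarithmic loss are

$$\mathcal Q(f)=E_R\big[(f(R)-\pi(R))^2\big],\qquad \mathcal L(f)=E_R\big[\mathrm{kl}(\pi(R),f(R))\big],$$

where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws and $E_R$ integrates over a new observation. Pinsker's inequality gives $\mathcal Q\le\mathcal L/2$. Write $L(x)$ for the value of $\mathcal L$ at the score $h(Z'x)$. We say that *the model holds with parameter $\theta$* if $\pi(R)=h(Z'\theta)$.

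### 2.1 Definition of the process

For $x\in K_B$, let

$$\Omega(x)=\Lambda+\min\sum_{j=1}^d\big(q_j^+\ln q_j^++q_j^-\ln q_j^-\big),$$

the minimum being over probability vectors $(q^+,q^-)\in\mathbb R^{2d}$ such that $x=B(q^+-q^-)$. Then $0\le\Omega\le\Lambda$. By Pinsker's inequality, $\Omega$ is $B^{-2}$-strongly convex for $\|\cdot\|_1$.

The empirical means and variances of the $R^j$ are updated at each observation. Read two observations and set $f_0=1/2$. For $l=1,2,\dots$, level $l$ uses $2m$ new observations, where $m=2^l$, as follows.

1. Freeze the current empirical means and standard deviations. Let $\tilde Z$ be $R$ standardized with them and completed by 1. A component with zero empirical variance is set to 0.

2. On the first $m$ observations, accumulate
$$g=\frac1m\sum \tilde Z_i\,\big(f_{l-1}(R_i)-S_i\big).$$

3. On the next $m$ observations, numbered $i=1,\dots,m$, compute recursively
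$$y_i=ig+\sum_{t<i}v_t,\qquad \beta_i=B\Big(\frac1\Lambda\sum_{t<i}\|v_t\|_\infty^2\Big)^{1/2},$$
$$X_i\in\arg\min_{x\in K}\{y_i'x+\beta_i\Omega(x)\},\qquad v_i=\tilde Z_i\big(h(\tilde Z_i'X_i)-f_{l-1}(R_i)\big).$$
Ties are broken by a fixed measurable rule.

4. Set $\bar X=\frac1m\sum_{i=1}^mX_i\in K$ and $f_l=h(\tilde Z'\bar X)$.

After $n$ observations, the output $\hat f_n$ is the last score obtained. The process requires neither $n$, $b$ nor $\Sigma$.

For $K=K_B$, step 3 is explicit:

$$X_i^j=-B\,\frac{\sinh(By_i^j/\beta_i)}{\sum_{a=1}^d\cosh(By_i^a/\beta_i)},$$

and a minimizing vertex is taken if $\beta_i=0$. The process then stores $O(d)$ numbers and performs $O(d)$ operations per observation.

### 2.2 Results

For a sample of size $m$, let $\xi_m=\frac1m\sum_{i=1}^mZ_i(S_i-\pi(R_i))$. For $x^\circ\in K$, define

$$\omega_m(x^\circ)=E\Big[\sup_{x\in K}\Big(\xi_m'(x-x^\circ)-\tfrac14L(x)\Big)_+\Big],\qquad W_n(x^\circ)=\max_{m\le n}m\,\omega_m(x^\circ).$$

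This is an offset complexity, of the type used for batch estimators by Liang et al. (2015). The first theorem does not assume the model.

**Theorem 1.** *For every $n$ and every $x^\circ\in K$,*

$$E\,\mathcal Q(\hat f_n)\le C\Big(L(x^\circ)+\frac{W_n(x^\circ)+B^2b^2\Lambda}{n}\Big).$$

*The same bound holds for $E[\mathcal L(\hat f_n)1_{\mathcal E}]$, where $\mathcal E$ is an event determined by the empirical means and variances, with $P(\mathcal E^c)\le4d\,e^{-cn/b^2}$.*

For a positive semidefinite $d\times d$ matrix $A$, let $A_J$ be its principal submatrix on $J\subset\{1,\dots,d\}$. Define

$$k_n(A)=\max\Big\{|J|:\ \lambda_{\min}(A_J)\ge\frac{|J|^2}{B^2n}\Big\},$$

with value 0 if no nonempty set qualifies. Write $k_n=k_n(\Sigma)$.

**Theorem 2.** *Suppose that the model holds with $\theta\in K$, and let $H=E[h'(Z'\theta)ZZ']$. Then $W_n(\theta)\le C\sqrt\Lambda\,(k_n(H)+B^2b^2\Lambda)$ and $k_n(H)\le k_n$. Consequently,*

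$$E\,\mathcal Q(\hat f_n)+E[\mathcal L(\hat f_n)1_{\mathcal E}]\le C\sqrt\Lambda\;\frac{k_n+B^2b^2\Lambda}{n}.\tag{1}$$

Now fix the design, and let

$$\mathcal M_n=\inf_{\hat f}\ \sup_{\theta\in K_B}E_\theta\,\mathcal Q(\hat f).$$

The infimum is over all scores computed from $n$ observations of the model. These may depend on the design and need not be logistic.

**Theorem 3.** *We always have $\mathcal M_n\ge c/n$. If $k_n\ge B^2b^2$, then $\mathcal M_n\ge c\,k_n/n$.*

Since $\mathcal L\ge2\mathcal Q$, these lower bounds also hold for the logarithmic loss. Theorem 3 gives $k_n/n\le C\mathcal M_n+B^2b^2/n$ in all cases. Together with (1), this yields the main result.

**Corollary 1.** *Let $K=K_B$. For every design with $\|Z\|_\infty\le b$ and every $n$,*

$$\sup_{\theta\in K_B}E_\theta\,\mathcal Q(\hat f_n)\le C\sqrt\Lambda\,\Big(\mathcal M_n+\frac{B^2b^2\Lambda}{n}\Big).$$

*The ratio of the left side to $\mathcal M_n$ is at most $C\sqrt\Lambda$ if $k_n\ge B^2b^2\Lambda$, and at most $CB^2b^2\Lambda^{3/2}$ in all cases.*

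The radius need not be known if a mixture of logistic scores is accepted.

**Corollary 2.** *There is a one-pass process with no input parameter, using $O(d\ln n)$ memory and operations per observation, with the following property. For every $B\ge1$, if the model holds with $\theta\in K_B$, its expected quadratic risk is at most the right side of (1) plus $C\ln\ln(n+2)/n$.*

The proofs are in Section 4.

## 3 Examples

In these examples the model holds and $\theta\in K=K_B$.

**Arbitrary correlations.** Since $\lambda_{\min}(\Sigma_J)\le1$, we have $k_n\le\min(\operatorname{rank}\Sigma,B\sqrt n)$. Up to the additive term, the same process therefore attains both $B\sqrt{\Lambda/n}$ and $\sqrt\Lambda\operatorname{rank}(\Sigma)/n$.

**Common factors.** Suppose that each standardized variable is within $L^2$ distance $\varepsilon$ of the span of $r$ unknown factors. Let $|J|=k\ge2r+2$. The vectors of $\mathbb R^J$ that cancel the factors and the intercept form a subspace of dimension at least $k/2$. On this subspace, $\Sigma_J$ has trace at most $k\varepsilon^2$. Hence $\lambda_{\min}(\Sigma_J)\le2\varepsilon^2$, and

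$$k_n\le\max\big(2r+2,\ \varepsilon B\sqrt{2n}\big).$$

If one can take $\varepsilon\le r^{-\alpha}$ for every $r$, then $k_n\le C(B^2n)^{1/(2\alpha+2)}$. For fixed $B$ and $b$, the process attains the rate $n^{-(2\alpha+1)/(2\alpha+2)}$, up to powers of $\Lambda$, without knowing $\alpha$.

**A measurement coded by thresholds.** Let $R^j=1_{\{U\le t_j\}}$, with $P(U\le t_j)\in[0.1,0.9]$, so that $b=3$ is valid. Among $k\ge2$ such variables, two have correlation at least $1-C/k$. Hence $k_n\le C(B^2n)^{1/3}$. For fixed $B$, the rate is $n^{-2/3}$ up to powers of $\Lambda$, where the mirror descent bound gives $n^{-1/2}$.

**A sparse parameter.** Suppose that $\theta$ has $s$ nonzero components and $\|\theta\|_1=B$. Assume the restricted growth condition $L(x)\ge\min(u,u^2)$ on $K_B$, where $u=\sqrt{\kappa/s}\,\|x-\theta\|_1$.

Put $\gamma=\sqrt{s/\kappa}\,\|\xi_m\|_\infty$. If $\gamma\le1/4$, the supremum in $\omega_m(\theta)$ is at most $\gamma^2$. Otherwise it is at most $2B\|\xi_m\|_\infty\le4(\gamma^2+B^2\|\xi_m\|_\infty^2)$. By (2) below and Theorem 1, the quadratic risk is at most $C(s/\kappa+B^2)b^2\Lambda/n$. The process uses neither $s$ nor $\kappa$.

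**Other scalings of the variables.** Bounds for Euclidean gradient processes involve the product of the squared norms of the covariates and of the parameter. If each $Z^j$ is multiplied by $c_j>0$, the mean of this product is $(\sum c_j^2)(\sum(\theta^j/c_j)^2)$, which is at least $\|\theta\|_1^2$. With $B=\max(1,\|\theta\|_1)$, as Corollary 2 allows, the additive term thus corresponds to the best of all rescalings, up to the factor $b^2\Lambda^{3/2}$.

## 4 Proofs

We use two standard inequalities for the mean $\bar U$ of $m$ i.i.d. vectors $U_i$ of $\mathbb R^d$ (Boucheron et al., 2013, Chapters 2 and 11). Nemirovski's inequality states that

$$E\|\bar U-EU_1\|_\infty^2\le C\Lambda\,E\|U_1\|_\infty^2/m.\tag{2}$$

If the components are centred, bounded by $M$ and of variance at most $V$, Bernstein's inequality gives

$$E\|\bar U\|_\infty\le C\big(\sqrt{V\Lambda/m}+M\Lambda/m\big).\tag{3}$$

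Note that $B$, $b$ and $\Lambda$ are all at least 1.

### 4.1 Proof of Theorem 1

The first lemma is a standard regret bound. What matters here is that $g$ does not appear on its right side.

**Lemma 1.** *At each level, for every $x^\circ\in K$,*

$$\sum_{i=1}^m(g+v_i)'(X_i-x^\circ)\le7B\Big(\Lambda\sum_{i=1}^m\|v_i\|_\infty^2\Big)^{1/2}.$$

*Proof.* Put $a_i=\|v_i\|_\infty$ and $s_i^2=\sum_{t\le i}a_t^2$. On $K$, define

$$\Phi_i(x)=y_i'x+\beta_i\Omega(x),\qquad \Psi_i(x)=\Phi_i(x)+v_i'x,\qquad \Psi_0=0.$$

Since $\beta_i$ is nondecreasing and $\Omega\ge0$, we have $\min\Phi_i\ge\min\Psi_{i-1}+g'X_i$. Strong convexity and the bound $2B$ on the diameter of $K$ give

$$\min\Psi_i\ge\min\Phi_i+v_i'X_i-D_i,\qquad D_i=\min\Big(\frac{B^2a_i^2}{2\beta_i},\,2Ba_i\Big),$$

where the first entry is read as $+\infty$ if $\beta_i=0$. Moreover, $\min\Psi_m\le\sum_i(g+v_i)'x^\circ+\beta_m\Lambda$. The sum in the lemma is therefore at most $\beta_m\Lambda+\sum_iD_i$.

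We have $\beta_m\Lambda\le B\sqrt\Lambda\,s_m$ and, when $a_i>0$,

$$D_i\le\frac{2B\sqrt\Lambda\,a_i^2}{\max(s_{i-1},a_i)}\le\frac{2\sqrt2\,B\sqrt\Lambda\,a_i^2}{s_i}\le4\sqrt2\,B\sqrt\Lambda\,(s_i-s_{i-1}).$$

The result follows from $1+4\sqrt2<7$. ∎

Fix a level $l$, and put $m=2^l$ and $\tau=B^2b^2\Lambda/m$.

**Step 1: standardization.** At least $m$ observations precede the level. Let $\Delta$ be the largest absolute value of the empirical means of $Z^j$ and $(Z^j)^2-1$, $j\le p$, over these observations. These variables are centred, bounded by $b^2$ and of variance at most $b^2$. Bernstein's inequality gives $P(\Delta>u)\le4d\,e^{-cmu^2/b^2}$ for $u\le1$. With $\mathcal E_l=\{\Delta\le1/4\}$, it follows that

$$E\min(\Delta^2,1)\le Cb^2\Lambda/m,\qquad P(\mathcal E_l^c)\le\min\big(C\tau,\ 4d\,e^{-cm/b^2}\big).\tag{4}$$

On $\mathcal E_l$, the empirical variance of $Z^j$, $j\le p$, differs from 1 by at most $5\Delta/4$. Hence $\tilde Z^j=\alpha_jZ^j+\gamma_j$ with $|\alpha_j-1|+|\gamma_j|\le3\Delta$. In particular, $\|\tilde Z\|_\infty\le2b$ and $E_R[((\tilde Z-Z)'x)^2]\le9B^2\Delta^2$ for $x\in K$.

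Let $\tilde L(x)$ be the value of $\mathcal L$ at $h(\tilde Z'x)$. The function $u\mapsto\mathrm{kl}(\pi,h(u))$ is convex with derivative $h(u)-\pi$. By Pinsker's inequality, its square root is $8^{-1/2}$-Lipschitz. Therefore, on $\mathcal E_l$ and for $x\in K$,

$$L(x)\le2\tilde L(x)+3B^2\Delta^2,\qquad \tilde L(x)\le2L(x)+3B^2\Delta^2.\tag{5}$$

**Step 2: one level.** We condition on the observations preceding the level and suppose that $\mathcal E_l$ holds. The score $f_{l-1}$ is then fixed, and we use no other property of it. Put

$$q=\mathcal Q(f_{l-1}),\qquad A=\frac1m\sum_{i=1}^mE\tilde L(X_i).$$

By convexity, $E\mathcal L(f_l)=E\tilde L(\bar X)\le A$.

Over the first $m$ observations of the level, let $\xi$ and $\tilde\xi$ be the empirical means of $Z(S-\pi)$ and $\tilde Z(S-\pi)$. Let $\zeta$ be the empirical mean of $\tilde Z(f_{l-1}-\pi)$ minus its expectation. Given all observations before the one used in $v_i$, the expectation of $g+v_i$ is

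$$\nabla\tilde L(X_i)-\tilde\xi+\zeta.$$

Also, $E\|v_i\|_\infty^2\le4b^2(E\tilde L(X_i)+2q)$, because $\mathcal Q\le\mathcal L/2$. Take expectations in Lemma 1 and divide by $m$. The convexity of $\tilde L$ and Jensen's inequality give

$$A-\tilde L(x^\circ)\le E\big[(\tilde\xi-\zeta)'(\bar X-x^\circ)\big]+14\sqrt{\tau(A+2q)}.\tag{6}$$

We split $\tilde\xi-\zeta$ into $-\zeta$, $\tilde\xi-\xi$ and $\xi$, and recall that $\|\bar X-x^\circ\|_1\le2B$.

- By (2), $2B\,E\|\zeta\|_\infty\le C\sqrt{\tau q}$.
- The last component of $Z$ is 1, so $\|\tilde\xi-\xi\|_\infty\le3\Delta\|\xi\|_\infty$. By (2), $2B\,E\|\tilde\xi-\xi\|_\infty\le C\Delta\sqrt\tau\le C(B^2\Delta^2+\tau)$.
- The vector $\xi$ has the law of $\xi_m$, and $\bar X\in K$. By (5),
$$E[\xi'(\bar X-x^\circ)]\le\omega_m(x^\circ)+\tfrac14EL(\bar X)\le\omega_m(x^\circ)+\tfrac12A+B^2\Delta^2.$$

Insert these bounds in (6), and apply (5) at $x^\circ$:

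$$\tfrac12A\le2L(x^\circ)+\omega_m(x^\circ)+C(B^2\Delta^2+\tau)+C\sqrt{\tau(A+q)}.$$

The last term is at most $(A+q)/8+C\tau$. Hence

$$A\le\tfrac13q+C\big(L(x^\circ)+\omega_m(x^\circ)+B^2\Delta^2+\tau\big).$$

**Step 3: recursion.** Put $q_l=E\mathcal Q(f_l)$ and $u_l=L(x^\circ)+2^{-l}(W_n(x^\circ)+B^2b^2\Lambda)$. For $2^l\le n$, we remove the conditioning and use (4):

$$E[\mathcal L(f_l)1_{\mathcal E_l}]\le\tfrac13q_{l-1}+Cu_l.\tag{7}$$

Since $\mathcal Q\le\min(\mathcal L/2,1)$, there is a universal $C_1\ge1$ such that

$$q_l\le\tfrac16q_{l-1}+C_1u_l.\tag{8}$$

We have $q_0\le1\le u_0$ and $u_{l-1}\le2u_l$. Induction gives $q_l\le2C_1u_l$, and the right side of (7) is then at most $Cu_l$.

Level $l$ ends at observation $2^{l+2}-2$. For $n\ge6$, the last completed level thus satisfies $n/8\le2^l\le n$, and we take $\mathcal E=\mathcal E_l$. For $n<6$, the output is $1/2$ and the theorem is trivial. ∎

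### 4.2 Proof of Theorem 2

Since $H\preceq\Sigma$, we have $k_n(H)\le k_n$. Since $L(\theta)=0$, (1) follows from Theorem 1 once $W_n(\theta)$ is bounded.

Put $w=h'(Z'\theta)$, which is the conditional variance of $S$. For functions of $R$, let $\langle\varphi,\psi\rangle=E_R[w\varphi\psi]$, with norm $\|\cdot\|_w$. The Gram matrix of $Z^1,\dots,Z^d$ is $H$. Fix $m\le n$ and set

$$k=k_n(H)+\lceil171B^2b^2\Lambda\rceil,\qquad N=16k,\qquad \rho=\frac{B^2m}{48k^2}.$$

We first show that fewer than $N$ variables approximate all the others, with small coefficients. As in Zhang (2013), the tool is restricted invertibility. We use the following case of the theorem of Spielman and Srivastava (2012):

> An $N\times N$ orthogonal projection matrix of rank $4k$ has a $k\times k$ principal submatrix with smallest eigenvalue at least $k/N$.

We combine it with a determinant argument of the kind used for D-optimal designs (Kiefer and Wolfowitz, 1960).

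**Lemma 2.** *There is a vector $Y$ of $N-1$ components of $Z$, possibly repeated, with the following property. Let $F=E[wYY']$, $M=\rho(I+\rho F)^{-1}$, $c_j=M\,E[wYZ^j]$ and $r_j=Z^j-c_j'Y$. Then, for every $j\le d$,*

$$\rho\|r_j\|_w^2+\|c_j\|_2^2\le1.$$

*Proof.* On the span of the $Z^j$, let $\varphi\otimes\varphi$ be the operator $\psi\mapsto\langle\varphi,\psi\rangle\varphi$. Choose a list $(j_1,\dots,j_N)$, repetitions allowed, that maximizes the determinant of

$$T=I+\rho\sum_{a=1}^NZ^{j_a}\otimes Z^{j_a}.$$

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of the Gram matrix of the list. Fewer than $4k$ of them are at least $1/(3\rho)$. Otherwise this matrix would dominate $1/(3\rho)$ times a projection of rank $4k$. It would then have a $k\times k$ principal submatrix with smallest eigenvalue at least $1/(48\rho)\ge k^2/(B^2n)$. The corresponding $k$ variables would be distinct, which contradicts $k>k_n(H)$.

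It follows that

$$\sum_{a=1}^N\rho\langle Z^{j_a},T^{-1}Z^{j_a}\rangle=\sum_{a=1}^N\frac{\rho\lambda_a}{1+\rho\lambda_a}\le4k+\frac N4=\frac N2.$$

Remove an entry whose term on the left is at most $1/2$. Let $Y$ be the vector of remaining variables and $T_0$ the corresponding operator. The rank-one determinant formula gives $\det T\le2\det T_0$. By maximality, for every $j$,

$$\big(1+\rho\langle Z^j,T_0^{-1}Z^j\rangle\big)\det T_0=\det(T_0+\rho Z^j\otimes Z^j)\le\det T.$$

Thus $\rho\langle Z^j,T_0^{-1}Z^j\rangle\le1$.

Let $r=T_0^{-1}Z^j$ and $\nu=\rho E[wYr]$. Then $Z^j=T_0r=r+\nu'Y$. Taking inner products with $Y$ gives $(I+\rho F)\nu=\rho E[wYZ^j]$, so $\nu=c_j$ and $r=r_j$. Finally, $\rho\langle Z^j,r\rangle=\rho\|r\|_w^2+\|\nu\|_2^2$. ∎

**Step 1: decomposition of the noise.** Let $\epsilon_i=S_i-\pi(R_i)$ for $i\le m$. Define a random function $G$ and random numbers $\eta_j$ by

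$$G(R)=\frac1m\sum_{i=1}^m\epsilon_i\,Y(R)'M\,Y(R_i),\qquad \eta_j=\frac1m\sum_{i=1}^m\epsilon_i\,r_j(R_i).$$

By the definition of $c_j$, we have $\xi_m^j=\langle G,Z^j\rangle+\eta_j$. For $x\in K$, put $\delta=Z'(x-\theta)$, so that $|\delta|\le2Bb$. Then

$$\xi_m'(x-\theta)\le\langle G,\delta\rangle+2B\max_j|\eta_j|.\tag{9}$$

By Lemma 2, the centred variables $\epsilon_ir_j(R_i)$ have variance at most $1/\rho$ and are bounded by $b(1+\sqrt N)$. Inequality (3) and $k\ge B^2b^2\Lambda$ give

$$2B\,E\max_j|\eta_j|\le C\Big(\frac{k\sqrt\Lambda}m+\frac{Bb\sqrt k\,\Lambda}m\Big)\le\frac{Ck\sqrt\Lambda}m.\tag{10}$$

**Step 2: curvature.** Let $\ell(\delta)=\mathrm{kl}(h(Z'\theta),h(Z'\theta+\delta))$, so that $L(x)=E_R\,\ell(\delta)$. We have $\ell(0)=\ell'(0)=0$. The self-concordance inequality $|h''|\le h'$ (Bach, 2010) gives $\ell''(\delta)\ge we^{-|\delta|}$. Hence

$$\ell(\delta)\ge w\big(e^{-|\delta|}+|\delta|-1\big)\ge\frac{w\delta^2}{2+|\delta|}.$$

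Suppose that $|G|\le1/8$. Then $wG\delta-\ell(\delta)/4$ is nonpositive for $|\delta|\ge2$. For $|\delta|\le2$, it is at most $w(|G\delta|-\delta^2/16)\le4wG^2$. When $|G|>1/8$, we use $|\delta|\le2Bb$ instead. Uniformly in $x\in K$, we obtain

$$\langle G,\delta\rangle-\tfrac14L(x)\le4E_R[wG^2]+2Bb\,E_R\big[w|G|1_{\{|G|>1/8\}}\big].\tag{11}$$

**Step 3: size of $G$.** Fix $R$. Then $G(R)$ is a sum of $m$ independent centred terms. Since $M\preceq\rho I$, each term is bounded by

$$v=\frac{\rho Nb^2}m=\frac{B^2b^2}{3k}\le\frac1{512\Lambda}.$$

The variance of the sum is $V(R)=Y'MFMY/m$, which is at most $v$ because $MFM\preceq M$. The matrix $MF$ has eigenvalues in $[0,1]$ and rank at most $\min(N,d)$. Therefore

$$E_R[wV]=\frac{\operatorname{tr}((MF)^2)}m\le\frac{\min(N,d)}m.\tag{12}$$

Put $t=1/(16v)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives, still for fixed $R$,

$$E[\cosh(tG)-1]\le e^{t^2V}-1\le t^2Ve^{t/16}.$$

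The function $u/(\cosh(tu)-1)$ decreases on $(0,\infty)$. Hence

$$E\big[|G|1_{\{|G|>1/8\}}\big]\le\frac{t^2e^{t/16}}{8(\cosh(t/8)-1)}\,V\le Ce^{-t/32}\,V\le\frac{CV}d,$$

where the last step uses $t/32\ge\Lambda$.

By (12), the right side of (11) has expectation at most $(4N+CBb)/m\le Ck/m$. With (9) and (10), this proves $m\,\omega_m(\theta)\le Ck\sqrt\Lambda$ for every $m\le n$. ∎

### 4.3 Proof of Theorem 3

We use Assouad's hypercube method, applied to linear functionals of the score.

Suppose that $k=k_n\ge B^2b^2$, and let $J$ attain the maximum defining $k_n$. The components of $\varphi=\Sigma_J^{-1/2}Z_J$ are orthonormal in $L^2$. For $\chi\in\{-1,1\}^k$, let $\theta_\chi$ equal $n^{-1/2}\Sigma_J^{-1/2}\chi$ on $J$ and 0 elsewhere. Since $\lambda_{\min}(\Sigma_J)\ge k^2/(B^2n)$,

$$\|\theta_\chi\|_1\le\sqrt k\,\|\theta_\chi\|_2\le B,\qquad \frac{\|\varphi\|_2^2}n\le\frac{B^2b^2}k\le1.$$

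The true score under $\theta_\chi$ is $\pi_\chi=h(\chi'\varphi/\sqrt n)$. Put $T_a(f)=\sqrt n\,E_R[f\varphi_a]$. For any estimator $\hat f$, Bessel's inequality gives

$$n\,\mathcal Q(\hat f)\ge\sum_{a=1}^k\big(T_a(\hat f)-T_a(\pi_\chi)\big)^2.\tag{13}$$

Fix $a$ and all signs other than $\chi_a$. Let $\pi_+,\pi_-$ be the two remaining scores, and let $D=T_a(\pi_+)-T_a(\pi_-)$. Since $\mathrm{kl}(h(u),h(u+\delta))\le\delta^2/8$, the two laws of the sample have divergence at most $1/2$. Their total variation distance is therefore at most $1/2$. By Le Cam's two-point bound, the expectation of the $a$-th term of (13), averaged over the two laws, is at least $D^2/8$.

Let $U=\sum_{j\ne a}\chi_j\varphi_j/\sqrt n$. Since $h$ is increasing and $|\varphi_a|\le\sqrt n$,

$$D=\sqrt n\,E_R\Big[\varphi_a\Big(h\big(U+\tfrac{\varphi_a}{\sqrt n}\big)-h\big(U-\tfrac{\varphi_a}{\sqrt n}\big)\Big)\Big]\ge2h'(3)\,E_R\big[\varphi_a^21_{\{|U|\le2\}}\big].$$

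For fixed $R$ and uniform random signs, $U$ has second moment at most 1, so $|U|\le2$ with probability at least $3/4$. The average of $D$ over the signs is thus at least $\frac32h'(3)$, and the average of $D^2$ is at least the square of this constant. Summing over $a$ in (13) gives $n\mathcal M_n\ge ck$.

For the unconditional bound, take for $J$ the intercept alone. Then $\varphi=1$, the two conditions $\|\theta_\chi\|_1\le B$ and $\|\varphi\|_2^2\le n$ hold, and the same argument gives $n\mathcal M_n\ge c$. ∎

### 4.4 Proof of Corollary 2

At level $l$, run steps 3 and 4 in parallel for the balls of radii $2^j$, $j=0,\dots,l$, with the same $f_{l-1}$ and $g$. This gives scores $f_{l,j}$.

Combine them on $m$ further observations by the progressive mixture rule (Catoni, 2004). That is, put a uniform prior on $j$, average the posterior weights available before each of these observations, and let $f_l$ be the mixture with the averaged weights. The cumulative logarithmic loss of the posterior mixtures exceeds that of any $f_{l,j}$ by at most $\ln(l+1)$. By convexity, conditionally on the earlier observations,

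$$E\mathcal L(f_l)\le\min_j\mathcal L(f_{l,j})+\frac{\ln(l+1)}m.$$

Choose $j$ with $B\le2^j<2B$. Define $u_l$ as in Section 4.1, with radius $2^j$ and $x^\circ=\theta$, and add $2^{-l}\ln\ln(n+2)$ to it. For $l\ge j$, inequalities (7) and (8) remain valid, because Step 2 of that section allowed any previous score. For $l<j$, we have $u_l\ge1$ and (8) is trivial. The last completed level satisfies $2^l\ge n/12$, so Theorem 2 gives the announced bound with $2^j$ in place of $B$.

Finally, the smallest eigenvalue does not decrease on passing to a principal submatrix. Keeping half of the indices shows that $k_n$ at radius $2B$ is at most $2k_n+1$, with $k_n$ taken at radius $B$. ∎

## Conclusion

For a well-specified logistic model with bounded standardized variables, a one-pass process with linear memory attains the minimax risk of each design over a LASSO ball, up to a factor $\sqrt{\ln 2d}$ and an additive term $B^2b^2(\ln 2d)^{3/2}/n$. It estimates only the means and variances of the explanatory variables, yet it benefits from all their correlations. The upper bounds apply to any closed convex subset of the ball, while the lower bound concerns the ball itself. We have not optimized the constants or tested the process numerically, and we do not know whether the logarithmic factor or the additive term can be reduced.

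## Résumé

Quelle précision perd-on en calculant en ligne une régression logistique sous contrainte LASSO ? On suppose les observations i.i.d., le modèle bien spécifié, les variables standardisées bornées par $b$ et les $d$ coefficients dans une boule $\ell_1$ de rayon $B\ge1$. Nous construisons un processus à une seule passe et à mémoire linéaire, sans pas à régler. Pour chaque loi des variables explicatives, il atteint le risque quadratique minimax, à un facteur d'ordre $\sqrt{\ln 2d}$ et un terme additif d'ordre $B^2b^2(\ln 2d)^{3/2}/n$ près. Avec la même précision, ce risque se déduit de la seule matrice des corrélations.
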